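# Minimizing convex polynomials of fixed degree and small treewidth with a nearly linear number of operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex problem, one step of Newton's method minimizes a convex quadratic. This takes $O(n\beta^2)$ arithmetic operations when the Hessian has half bandwidth $\beta$. One step of a regularized higher order method minimizes a convex polynomial of higher degree. We show that the cost remains nearly linear in $n$.

Let $f$ be a polynomial of fixed degree $p$ with $m$ monomials that is convex on $\mathbb R^n$ and whose Hessian has bandwidth or treewidth $\tau$. Given a nested dissection of the variables and a bound on a minimizer, a randomized algorithm minimizes $f$ to accuracy $\varepsilon$ in

$$\widetilde O\big(\tau(m+n\tau)\big)$$

operations of exact real arithmetic. The hidden factor is polylogarithmic in $n$, $1/\varepsilon$ and the magnitude of the data. No strong convexity and no splitting into convex element functions is assumed. Linear inequalities that fit the dissection and have a known interior point may be included.

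For a banded Hessian the bound is at most the size of the induced tensor of order $p+1$, up to logarithms. If $m=O(n\beta)$, it is the cost of polylogarithmically many band factorizations. We apply the result to the steps of accelerated tensor methods of every fixed order.

**Keywords:** Convex polynomials, induced sparsity, higher order methods, nested dissection

**AMS Subject Classification:** 65K05; 65F50; 90C25; 90C06

## 1 Introduction

Consider the problem

$$f_*=\min\{f(x)\;:\;a_j^Tx\le 1,\ j=1,\dots,J\},\tag{1}$$

where $f$ is a polynomial of degree at most $p$ that is convex on all of $\mathbb R^n$, and $p\ge2$ is fixed. We assume that the bounds $\pm x_i/R\le1$ are among the constraints. An unconstrained problem with a minimizer in $[-R,R]^n$ is the case with no other constraints. Any system of linear inequalities with a known strictly feasible point takes the form in (1) after translation and scaling.

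Let $m$ be the number of monomials of $f$ plus the number of nonzero entries of the $a_j$. Let $\Lambda\ge2$ be an upper bound on $n$, $m$, $R$, $1/\varepsilon$ and the absolute values of all coefficients in (1). The notation $\widetilde O$ hides a fixed power of $\log\Lambda$. We count arithmetic operations, comparisons, square roots and draws of normal random numbers, all on exact reals.

Problem (1) is the inner problem of higher order methods. Gundersen and Steihaug [1] showed that zeros of the Hessian induce zeros of the third derivative. For a skyline structure, they found that the $LDL^T$ factorization costs about twice the size of this induced tensor, and deduced that a Halley step costs at most five Newton steps, whatever the number of unknowns. It is natural to ask whether globally convergent methods of arbitrary order also scale like Newton's method.

Nesterov [2] showed that a suitably regularized Taylor model of a convex function is convex, and he minimized the third order model at essentially the cost of a second order step. For higher orders one can use semidefinite programming [3] or general convex solvers. Convex polynomial programs are solvable in polynomial time in the bit model [4], and the cutting plane method of [5] solves (1) in $\widetilde O(nm+n^3)$ operations. Structured convex quartics [6] and $\ell_p$ regression [7] need a number of linear solves that is a small power of the problem size. None of these bounds is nearly linear in $n$, even for a fixed bandwidth. The approximation schemes of [8] are linear in $n$, but polynomial in $1/\varepsilon$ with an exponent that grows with the treewidth.

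The closest earlier work is that of Dong, Lee and Ye [9]. Their interior point method runs in nearly linear time for linear programs of small treewidth, and more generally for programs built from low-dimensional convex sets with self-concordant barriers. Convex quadratic programs are treated in [10]. For sums of convex element functions, a nearly linear number of oracle calls is obtained in [11]. These results need a quadratic objective or a description by convex pieces. The terms of a sparse convex polynomial need not be convex, and the convex decompositions of Griewank and Toint [12] are local.

We show that (1) can be solved to accuracy $\varepsilon$ in $\widetilde O(\tau(m+n\tau))$ operations when a dissection of width $\tau$ is given. To our knowledge, this is the first nearly linear high accuracy bound for general convex polynomials of degree four or more with a fixed bandwidth.

The method replaces the iterate by a Gaussian distribution whose covariance factor follows a nested dissection [13]. Its potential combines the Gaussian variational objective [14] with a barrier related to inscribed ellipsoids and weighted path finding [15]. The new ingredient is to weight the entropy of each separator by the cost of its subtree. With these weights, every local correction decreases the potential enough to pay for all the recomputation it causes. The same weights turn local stopping tests into a global bound on the error.

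Section 2 describes the sparsity structure. Section 3 gives two inequalities for convex polynomials. In section 4 we state the method and analyse its potential, and in section 5 we count the operations. Section 6 treats higher order methods. Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. Unmarked norms are Euclidean or spectral.

## 2 Sparsity

A *term* of (1) is a nonconstant monomial of $f$ or a constraint. We discard the constant in $f$ and any constraint with $a_j=0$. Two variables are *adjacent* if they occur in a common term. For monomials this is the sparsity pattern of the Hessian, since $\partial^2f/\partial x_i\partial x_{i'}$ with $i\ne i'$ vanishes identically exactly when no monomial contains both variables.

Two nodes of a rooted tree are *comparable* if they are equal or one is an ancestor of the other. A *dissection tree of width $\tau$* is a rooted binary tree with a partition of $\{1,\dots,n\}$ into nonempty blocks $I_v$, one for each node $v$, such that

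1. adjacent variables belong to comparable nodes;
2. $|I_v|\le\tau$ for all $v$;
3. the tree has $D\le1+2\log_2n$ levels and at most $12n/\tau$ nodes.

A graph of treewidth $\beta$ has such a tree with $\tau=\min\{n,6(\beta+1)\}$. Indeed, any subgraph on $n'$ vertices has a separator with at most $\beta+1$ vertices that leaves two mutually nonadjacent parts of size at most $2n'/3$ [16]. We may take the separator to be nonempty. Split recursively while $n'>6(\beta+1)$. Both parts then have more than $\beta+1$ vertices, which bounds the number of nodes. For half bandwidth $\beta$, the middle $\beta+1$ indices of an interval serve as the separator.

As in sparse factorization, we take the tree as given. Let $P_v$ be the set of variables in $v$ and its ancestors, and let $S_v$ be the set of variables in $v$ and its descendants. Then $|P_v|\le\tau D$.

The variables of a term are pairwise adjacent, so they lie on one path from the root. This is the form that induced sparsity takes here. We assign each term to the deepest node containing one of its variables. A term contains a variable of $S_v$ exactly when it is assigned to the subtree of $v$.

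Let $m_u$ be the number of monomials assigned to $u$ plus the number of nonzero entries in the constraints assigned to $u$. Define

$$w_v=\sum_{u\text{ in the subtree of }v}\big(m_u+\tau^2D^2\big),\qquad \nu=\sum_v|I_v|\,w_v .$$

Subtrees rooted at one level are disjoint. Hence, for every node $v$ and every level,

$$\sum_{u\text{ in the subtree of }v\text{ at that level}}w_u\le w_v.\tag{2}$$

Exchanging the order of summation gives $\nu=\sum_u|P_u|(m_u+\tau^2D^2)$. Therefore

$$J\le w_{\rm root}\le\nu\le\tau D\,(m+12n\tau D^2).\tag{3}$$

Let $W$ be the diagonal matrix with entry $w_v$ at the indices in $I_v$. Then $W\succeq I$ and $\operatorname{tr}W=\nu$.

## 3 Gaussian Averages of Convex Polynomials

Let $\xi$ be a standard normal vector in $\mathbb R^n$. For a polynomial $F$, integration by parts gives

$$\mathbb E\,[\nabla F(\xi)\xi^T]=\mathbb E\,\nabla^2F(\xi).\tag{4}$$

The next lemma shows that the averaged Hessian of a convex polynomial controls local changes from above and global growth from below. The constants do not depend on $n$.

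**LEMMA 3.1** *Let $F$ be a convex polynomial of degree at most $p$ on $\mathbb R^n$. Put $\bar g=\mathbb E\nabla F(\xi)$ and $\bar H=\mathbb E\nabla^2F(\xi)$.*

*(i) Let $e\in\mathbb R^n$ and $(b_0,b)\in\mathbb R^{1+n}$ be unit vectors, and let $\phi(\alpha)=\mathbb E F\big(\xi-\alpha(b_0+b^T\xi)e\big)$. Then*

$$\phi'(0)=-e^T(b_0\bar g+\bar Hb),\qquad \phi''(\alpha)\le C\,e^T\bar He\quad\text{for }|\alpha|\le1 .$$

*(ii) For every $y\in\mathbb R^n$,*

$$F(y)\ge\mathbb EF(\xi)+\bar g^Ty+c\,y^T\bar Hy-2\operatorname{tr}\bar H .$$

*Proof* (i) The formula for $\phi'(0)$ follows from (4). Let $V$ be the span of $e$ and $b$, and split $\xi=\xi_1+\xi_2$ into its independent components in $V$ and $V^\perp$. For $y\in V$ define

$$Q(y)=\mathbb E\;e^T\nabla^2F(y+\xi_2)\,e .$$

This is a nonnegative polynomial of degree at most $p-2$ in at most two variables, and $\mathbb EQ(\xi_1)=e^T\bar He$. On the space of all polynomials of that degree on $V$, the map $Q\mapsto\mathbb E|Q(\xi_1)|$ is a norm. By equivalence of norms,

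$$Q(y)\le C(1+\|y\|)^{p}\,e^T\bar He .$$

With $\ell=b_0+b^T\xi_1$ we have $\phi''(\alpha)=\mathbb E[\ell^2Q(\xi_1-\alpha\ell e)]$. Since $|\ell|\le1+\|\xi_1\|$, the bound follows.

(ii) Let $\varphi$ be a convex univariate polynomial of degree at most $p$. Equivalence of norms, applied to $\varphi''\ge0$, gives a constant $C_1$ with

$$\max_{[0,1]}\varphi''\le C_1\int_0^1(1-s)\varphi''(s)\,ds=C_1\big(\varphi(1)-\varphi(0)-\varphi'(0)\big)\le C_1\big(\varphi'(1)-\varphi'(0)\big).$$

Write $A=\nabla^2F(\xi)$. Apply this inequality on the segment from $\xi$ to $y$ and on the segment from $0$ to $\xi$. We obtain

$$F(y)\ge F(\xi)+\nabla F(\xi)^T(y-\xi)+C_1^{-1}(y-\xi)^TA(y-\xi),$$

$$\xi^TA\xi\le C_1\big(\nabla F(\xi)-\nabla F(0)\big)^T\xi .$$

Since $A\succeq0$, we also have $(y-\xi)^TA(y-\xi)\ge\frac12y^TAy-\xi^TA\xi$. Take expectations and use $\mathbb E\,\nabla F(\xi)^T\xi=\operatorname{tr}\bar H$. This proves (ii) with $c=1/(2C_1)$. □

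## 4 The Method

Let $k\ge\max\{2,D,\log_2(\Lambda\nu)\}$ be an integer, to be fixed in section 5. No constant in this section depends on $k$. Put

$$\delta=\frac1{12k},\qquad \chi(z)=\frac{(1+z)^k}{2k}.$$

A *state* is a pair $\theta=(\mu,L)$ with the following properties. The point $\mu$ is strictly feasible. The block $L_{vu}$ of the $n\times n$ matrix $L$ vanishes unless $u=v$ or $u$ is an ancestor of $v$. Each diagonal block $L_{vv}$ is nonsingular.

Thus $L$ is block triangular. Its rows with indices in $I_v$ are supported on $P_v$, and its columns with indices in $I_v$ are supported on $S_v$. For each constraint let

$$s_j=1-a_j^T\mu,\qquad z_j=\frac{\|L^Ta_j\|^2}{s_j^2},\qquad \pi_j=(1+z_j)^{k-1}.$$

Separating the cases $z_j\ge1/k$ and $z_j<1/k$, we find

$$\pi_j\sqrt{z_j}\le3\sqrt k\,(1+z_j\pi_j),\qquad \chi(z_j)\le1+z_j\pi_j .\tag{5}$$

We also have $z_j\le2\chi(z_j)$ and $\pi_j\le2k\chi(z_j)$.

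For $t>0$ the potential is

$$\Psi_t(\theta)=\mathbb Ef(\mu+L\xi)+t\sum_j\big(\chi(z_j)-\log s_j\big)-t\sum_vw_v\log|\det L_{vv}| .\tag{6}$$

Its derivatives are expressed by

$$g_f=L^T\,\mathbb E\nabla f(\mu+L\xi),\qquad H_f=L^T\,\mathbb E\nabla^2f(\mu+L\xi)\,L,$$

$$g=g_f+\sum_j\lambda_jL^Ta_j,\qquad H=H_f+t\sum_j\frac{\pi_j}{s_j^2}L^Ta_ja_j^TL,\qquad \lambda_j=\frac{t(1+z_j\pi_j)}{s_j}.$$

We have $H\succeq H_f\succeq0$. If $u$ and $v$ are not comparable, no term meets both $S_u$ and $S_v$, so $H_{vu}=0$.

For a node $v$ define the $|I_v|\times(1+|P_v|)$ matrix

$$G_v=\big[\,g_{I_v}\ \big|\ (H-tW)_{I_v,P_v}\,\big].$$

We call $v$ *settled* if $\|G_v\|\le\delta tw_v$.

In the algorithms, $e$ is indexed by $I_v$ and $b$ by $P_v$, and both are extended by zeros. The step length is $\eta=c_*/k^2$. The constants $c_*$ and $C_*$ come from Lemmas 4.1 and 4.2.

**Algorithm 1** Settle$(v)$.

1. Call Settle$(u)$ for each child $u$ of $v$ in turn.
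2. (*Test*) Find unit vectors $e$ and $(b_0,b)$ with $\vartheta:=e^TG_v\binom{b_0}{b}\ge\frac12\|G_v\|$. If $\vartheta\le\frac12\delta tw_v$, return.
3. (*Step*) Compute $d=Le$. Set $\mu\leftarrow\mu-\eta b_0d$ and $L\leftarrow L-\eta\,db^T$. Go to 1.

**Algorithm 2** Solves (1) to accuracy $\varepsilon$.

1. Set $\mu=0$, $L=I/(k\Lambda^2)$ and $t=\Lambda^{p+2}$.
2. (*Stage*) Call Settle(root).
3. If $C_*t\nu\le\varepsilon$, return $\mu$. Otherwise set $t\leftarrow t/2$ and go to 2.

### 4.1 *One Step*

**LEMMA 4.1** *Let $c_*$ be a sufficiently small constant. If a step is taken at $v$ from a state with all $z_j\le1$, then the result is a state, and $\Psi_t$ decreases by at least $c\,tw_v/k^3$.*

*Proof* For $0\le\alpha\le1/k$ let $\psi(\alpha)=\Psi_t(\mu-\alpha b_0d,\;L-\alpha db^T)$. The matrix $db^T$ has its rows in $S_v$ and its columns in $P_v$. The pattern of $L$ is therefore preserved, and only the diagonal block $L_{vv}$ changes. We examine the three parts of (6).

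The first part is the function $\phi$ of Lemma 3.1(i) for $F(y)=f(\mu+Ly)$. Its derivative at $0$ is $-e^T(b_0g_f+H_fb)$. Its second derivative is at most $Ce^TH_fe$.

For constraint $j$, put $\omega=L^Ta_j/s_j$ and $\zeta_j=\omega^Te$, so that $|\zeta_j|\le\|\omega\|\le1$. The slack becomes $s_j(1+\alpha\zeta_jb_0)>0$, and $z_j$ becomes $Z(\alpha\zeta_j)$, where

$$Z(x)=\frac{\|\omega-xb\|^2}{(1+xb_0)^2}.$$

The contribution of this constraint to $\psi'(0)$ is

$$-t\zeta_j\big(b_0(1+z_j\pi_j)+\pi_j\,\omega^Tb\big).$$

For $|x|\le1/k$ both $|Z'|$ and $|Z''|$ are at most $C$. Hence $(1+Z(x))^{k-1}\le\pi_j(1+C/k)^k\le C\pi_j$, and the contribution to $\psi''$ is at most $Ckt\pi_j\zeta_j^2$.

Finally, $\det L_{vv}$ is multiplied by $1-\alpha b^Te\ge\frac12$. This contributes $tw_v\,b^Te$ to $\psi'(0)$ and at most $4tw_v$ to $\psi''$.

Adding the three parts gives

$$\psi'(0)=-\vartheta,\qquad \psi''\le Ck\,(e^THe+tw_v).$$

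We have $e^THe\le\|G_v\|+tw_v$ and $\|G_v\|\le2\vartheta$. Since a step is taken, $tw_v<2\vartheta/\delta$. Thus $\psi''\le Ck^2\vartheta$. For small $c_*$ the decrease at $\alpha=\eta$ is at least $\eta\vartheta/2\ge c\,tw_v/k^3$. □

### 4.2 *Settled States*

The next lemma turns the local tests into a global inequality.

**LEMMA 4.2** *Suppose that every node is settled for the parameter $t$. Then*

$$\tfrac12tW\preceq H\preceq2tW,\qquad \sum_j(1+z_j\pi_j)\le3\nu.\tag{7}$$

*Moreover, for every feasible $\mu'$ with slacks $s_j'$ and every $n\times n$ matrix $M$,*

$$\mathbb Ef(\mu'+LM\xi)\ge\mathbb Ef(\mu+L\xi)-C_*t\nu+c\operatorname{tr}(M^TH_fM)+\frac t2\sum_j\frac{s_j'}{s_j}.\tag{8}$$

*In particular, $f(\mu)\le f_*+C_*t\nu$.*

*Proof* Let $N=H-tW$. If $u$ is $v$ or an ancestor of $v$, then $\|N_{vu}\|\le\delta tw_v$. If $u$ is a descendant of $v$, symmetry gives $\|N_{vu}\|\le\delta tw_u$. All other blocks vanish. Summing level by level and using (2),

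$$\sum_u\|N_{vu}\|\le\delta D\,tw_v\le\tfrac12tw_v .\tag{9}$$

It follows that $|y^TNy|\le\sum_v\|y_{I_v}\|^2\sum_u\|N_{vu}\|\le\frac12t\,y^TWy$ for all $y$. This proves the first part of (7). The second part follows from $J\le\nu$ and $t\sum_jz_j\pi_j\le\operatorname{tr}H\le2t\nu$.

Let $q=H^{-1}g$, and choose $v$ with $\|q_{I_v}\|$ maximal. Block row $v$ of $tWq=g-Nq$, together with (9), gives $\|q_{I_v}\|\le\delta+\frac12\|q_{I_v}\|$. Hence every block of $q$ has norm at most $2\delta$. In particular $q^TH_fq\le 2t\,q^TWq\le t\nu$.

Put $\lambda_j'=t\pi_j\,a_j^TLq/s_j^2$. The vector $L^Ta_j$ has norm $s_j\sqrt{z_j}$ and is supported on one path from the root, which has at most $D$ blocks. By (5),

$$|\lambda_j'|\le\frac t{s_j}\,\pi_j\sqrt{z_j}\cdot2\delta\sqrt D\le6\delta\sqrt{kD}\,\lambda_j\le\tfrac12\lambda_j .$$

The equation $g=Hq$ can be written

$$g_f=H_fq-\sum_j(\lambda_j-\lambda_j')L^Ta_j .$$

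Let $y_0=L^{-1}(\mu'-\mu)$, so that $a_j^TLy_0=s_j-s_j'$. Using $\lambda_js_j\ge t$ and $\sum_j\lambda_js_j\le3t\nu$, we get

$$g_f^Ty_0=q^TH_fy_0+\sum_j(\lambda_j-\lambda_j')(s_j'-s_j)\ge q^TH_fy_0+\frac t2\sum_j\frac{s'_j}{s_j}-\frac92t\nu .\tag{10}$$

Apply Lemma 3.1(ii) to $F(y)=f(\mu+Ly)$, and average over $y=y_0+M\xi$. This gives

$$\mathbb Ef(\mu'+LM\xi)\ge\mathbb Ef(\mu+L\xi)+g_f^Ty_0+c\,y_0^TH_fy_0+c\operatorname{tr}(M^TH_fM)-4t\nu .$$

Insert (10) and use $q^TH_fy_0+c\,y_0^TH_fy_0\ge-q^TH_fq/(4c)$. The result is (8).

For the last claim, take $M=0$ and let $\mu'$ be a minimizer. Jensen's inequality gives $f(\mu)\le\mathbb Ef(\mu+L\xi)$. □

### 4.3 *One Stage*

We now bound the total decrease that is possible in a stage.

**LEMMA 4.3** *Suppose that $\theta$ and $t$ are the initial values in Algorithm 2, or that every node of the state $\theta$ is settled for the parameter $2t$. Then every state $\theta'$ satisfies*

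$$\Psi_t(\theta')\ge\Psi_t(\theta)-Ct\nu k+\frac t2\sum_j\chi(z_j').\tag{11}$$

*Proof* Primes refer to $\theta'$. Put

$$M=L^{-1}L',\qquad \varrho_j=s_j'/s_j,\qquad X=\tfrac12\sum_j\chi(z_j').$$

Then $z_j'\le4X$. In both cases $\sum_j\chi(z_j)\le3\nu$. For the initial state this holds because $z_j\le1/k$, and for a settled state it follows from (5) and (7).

We claim that there is a number $Y\ge X$ such that

$$\mathbb Ef(\mu'+L'\xi)-\mathbb Ef(\mu+L\xi)\ge t\,(Y-X-C\nu),\tag{12}$$

$$\max\big\{\|M\|_F,\ \max_j\varrho_j\big\}\le\big(2^k(1+Y)\big)^C.\tag{13}$$

For the initial state take $Y=X$. We have $|f|\le\Lambda^{p+2}=t$ on the feasible set, and $|\mathbb Ef(L\xi)|\le Ct$. So (12) follows from Jensen's inequality. Also $\varrho_j\le1+\Lambda^3$. The constraint $x_i/R\le1$ has slack at most $2$, so row $i$ of $L'$ has squared norm at most $16R^2X$. Since $M=k\Lambda^2L'$ and $\Lambda\le2^k$, (13) follows.

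For a settled state apply Lemma 4.2 with the parameter $2t$, and take

$$Y=X+\frac ct\operatorname{tr}(M^TH_fM)+\sum_j\varrho_j ,$$

with $c$ as in (8). Then (12) is (8), and $\varrho_j\le Y$. By (7), the matrix $H$ formed with the parameter $2t$ satisfies $H\succeq tI$. Using $\sum_j\pi_j\le6k\nu$, we obtain

$$\|M\|_F^2\le\frac1t\operatorname{tr}(M^TH_fM)+2\sum_j\pi_jz_j'\varrho_j^2\le\frac Yc+48k\nu Y^3 .$$

This proves (13), and hence the claim.

Block triangularity gives $M_{vv}=L_{vv}^{-1}L'_{vv}$, and $\sum_vw_v\log|\det M_{vv}|\le\nu\log\|M\|_F$. Substitute this bound, (12) and (13) in (6), and use $J\le\nu$. We get

$$\frac{\Psi_t(\theta')-\Psi_t(\theta)}t\ge X+Y-C\nu k-C\nu\log(1+Y).$$

For $A\ge1$ we have $A\log(1+Y)\le Y+A\log A$. Taking $A=C\nu$ and using $\log\nu\le k$ proves (11). □

## 5 Number of Arithmetic Operations

We store $\mu$, $L$, the numbers $s_j$ and $\|L^Ta_j\|^2$, and those entries of $LL^T$ whose indices occur in a common monomial. The Gaussian mean of any derivative of a monomial is a polynomial of bounded size in these data, by the usual moment formula. It therefore costs $O(1)$ operations. The potential itself is never evaluated.

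**LEMMA 5.1** *A step at $v$ costs $O(w_v)$ operations and does not change $G_u$ for any node $u$ that is not comparable with $v$. For any constant $A$, a test at $v$ can be done in $O(kw_v)$ operations with failure probability at most $\Lambda^{-A}$. It can be done deterministically in $O(\tau kw_v)$ operations.*

*Proof* The matrix $G_u$ depends only on the terms that meet $S_u$ and on the rows of $\mu$ and $L$ in $S_u\cup P_u$. A step at $v$ changes only the rows in $S_v$. These two sets of rows are disjoint when $u$ and $v$ are not comparable.

The rows of $L$ in $S_v\cup P_v$ have $O(w_v)$ stored entries. A step adds to $LL^T$ the matrix

$$-\eta\,d(Lb)^T-\eta\,(Lb)d^T+\eta^2\|b\|^2dd^T .$$

Since $d$ is supported on $S_v$, this affects only the terms assigned to the subtree of $v$, and only the entries of $Lb$ in $S_v\cup P_v$ are needed. Thus all stored data are updated in $O(w_v)$ operations.

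For a test, first compute the Gaussian means and the numbers $\pi_j$ for the terms of the subtree. This takes $O(kw_v)$ operations. A product with $G_v$ or $G_v^T$ then takes $O(w_v)$ operations, by applying the factors in the definitions of $g$ and $H$ one at a time.

We use the power method. Let $B=G_vG_v^T$, and let $x$ be a unit vector whose component along a leading eigenvector of $B$ has absolute value $\gamma$. Normalize $B^ix$ to obtain $e$, and normalize $G_v^Te$ to obtain $(b_0,b)$. If a vector vanishes, report $\vartheta=0$. The ratios $x^TB^{l+1}x/x^TB^lx$ are nondecreasing in $l$, so

$$\vartheta^2=\frac{x^TB^{2i+1}x}{x^TB^{2i}x}\ge\big(x^TB^{2i}x\big)^{1/(2i)}\ge\gamma^{1/i}\|G_v\|^2 .$$

For a uniformly random $x$, we have $\gamma\ge\Lambda^{-A-2}$ except with probability at most $\Lambda^{-A}$. Hence $i=O(k)$ suffices. For the deterministic version, try all $|I_v|\le\tau$ coordinate vectors. One of them has $\gamma\ge\tau^{-1/2}$. □

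**THEOREM 5.2** *Let $f$ be a polynomial of degree at most $p$ that is convex on $\mathbb R^n$, and let a dissection tree of width $\tau$ for (1) be given. With probability at least $1-1/\Lambda$, Algorithm 2 returns a feasible point $\mu$ with $f(\mu)\le f_*+\varepsilon$ after*

$$O\big(\tau(m+n\tau)\log^{10}\Lambda\big)$$

*operations. The implied constant depends only on $p$. The algorithm can be made deterministic at the cost of a further factor $\tau$.*

*Proof* Assume first that every test is correct.

We show by induction on the height of $v$ that all nodes in the subtree of $v$ are settled when Settle$(v)$ returns. In the last pass through line 1, each call settles the subtree of one child. By Lemma 5.1 it does not disturb the subtree of the other child. The test then gives $\|G_v\|\le2\vartheta\le\delta tw_v$, and nothing more is changed.

Hence every completed stage ends with all nodes settled, and Lemma 4.3 applies at the start of each stage.

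Consider one stage, starting at $\theta$. By (11), every state $\theta'$ with $\Psi_t(\theta')\le\Psi_t(\theta)$ satisfies $(1+z_j')^k\le C\nu k^2$. Since $\nu\le\Lambda^C$, we can fix $k=O(\log\Lambda)$ so large that $C\nu k^2\le2^k$. All such states then have $z_j'\le1$. By induction, Lemma 4.1 applies to every step of the stage.

Let $N_v$ be the number of steps taken at $v$ during the stage. Comparing their total decrease with (11) gives

$$\sum_vN_vw_v\le C\nu k^4 .\tag{14}$$

In particular, the stage terminates.

The number of tests at a node $u$ is $N_u$ plus the number of calls of Settle$(u)$. The number of calls is one for the root, and otherwise it is the number of tests at the parent. So the number of tests at $u$ is one plus the sum of $N_v$ over $u$ and its ancestors. By (2), (3) and (14),

$$\sum_uw_u\cdot(\text{number of tests at }u)\le D\Big(w_{\rm root}+\sum_vN_vw_v\Big)\le C\nu k^5 .$$

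By Lemma 5.1 the stage costs $O(\nu k^6)$ operations. There are $O(k)$ stages, and $\nu=O(\tau(m+n\tau)k^3)$ by (3). This gives the operation count. The accuracy follows from Lemma 4.2.

At most $\Lambda^C$ tests are made before the algorithm stops or a test first fails. A union bound, with $A$ large in Lemma 5.1, gives the stated probability. □

### 5.1 *Polynomial Minimization versus Newton's Method*

Let the Hessian have half bandwidth $\beta$, with $1\le\beta<n$. The induced tensor $\mathcal T_l$ of order $l$ has one stored element for each tuple $i_1\ge\dots\ge i_l\ge\max\{1,i_1-\beta\}$. Thus $\operatorname{nnz}(\mathcal T_l)=\Theta(n\beta^{l-1})$ for fixed $l$.

The count in [1] shows that a positive definite quadratic is minimized in $O(\operatorname{nnz}(\mathcal T_3))$ operations. Up to logarithms, this relation holds in every degree.

**COROLLARY 5.3** *Let $f$ be a convex polynomial of degree at most $p$ whose Hessian has half bandwidth $\beta$, and suppose that it has a minimizer in a given box $[-R,R]^n$. With probability at least $1-1/\Lambda$, it can be minimized to accuracy $\varepsilon$ in*

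$$\widetilde O\big(\operatorname{nnz}(\mathcal T_{p+1})\big)=\widetilde O(n\beta^p)$$

*operations. If $f$ has $O(n\beta)$ monomials, then $\widetilde O(n\beta^2)$ operations suffice.*

*Proof* Here $\tau=O(\beta)$ and $m=O(n\beta^{p-1})$. Apply Theorem 5.2. □

The second bound applies, for example, when no monomial contains more than two variables. This is the analogue for all orders of the actual sparsity considered in [1, section 5.1.1]. Table 1 compares the costs.

Table 1. Upper bounds on the number of operations for a banded Hessian, omitting logarithms.

| Method | Degree | $\beta$ fixed | $m=O(n\beta)$ | All induced elements |
|---|---|---|---|---|
| Band $LDL^T$ | $2$ | $n$ | $n\beta^2$ | $n\beta^2$ |
| Cutting planes [5] | $p$ | $n^3$ | $n^3$ | $n^3+n^2\beta^{p-1}$ |
| Algorithm 2 | $p$ | $n$ | $n\beta^2$ | $n\beta^p$ |

## 6 Higher Order Methods

In this section $f$ is any convex function on $\mathbb R^n$ whose derivative of order $p\ge2$ is Lipschitz continuous with a known constant $L_p>0$. Its Hessian has a known symmetric pattern $\mathcal P$, which includes the diagonal and has at most $\Delta$ entries in each row. A dissection tree of width $\tau$ for $\mathcal P$ is given.

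The usual regularization term $\|h\|^{p+1}$ couples all the variables. We replace it by a polynomial with the pattern $\mathcal P$. Let $q$ be the even number in $\{p+1,p+2\}$, and put

$$\rho(h)=\sum_{(i,j)\in\mathcal P}(h_i^2+h_j^2)^{q/2},\qquad \sigma=L_p\Delta^{p/2},\qquad K=4(1+q2^{q/2}).$$

Let $T(h)$ be the Taylor polynomial of order $p$ of $f(y+h)$. For $r>0$ define

$$\Omega_r(h)=T(h)+\frac\lambda2\|h\|^2+\sigma r^{p+1-q}\rho(h),\qquad \lambda=K\sigma\Delta r^{p-1}.$$

**LEMMA 6.1** *The polynomial $\Omega_r$ has its Hessian pattern in $\mathcal P$ and is $\lambda/2$-strongly convex on $\mathbb R^n$. For $\|h\|\le r$,*

$$\|\nabla f(y+h)+\lambda h-\nabla\Omega_r(h)\|\le\tfrac14\lambda\|h\| .\tag{15}$$

*Proof* The claim about the pattern follows from induced sparsity. Let $E(h)=\nabla^2f(y+h)-\nabla^2T(h)$ and $\kappa_i=\max\{|h_j|:(i,j)\in\mathcal P\}$.

Row $i$ of $E(h)$ depends only on the $h_j$ with $(i,j)\in\mathcal P$. Setting the other components to zero and applying Taylor's theorem, we see that this row has Euclidean norm at most $L_p(\sqrt\Delta\,\kappa_i)^{p-1}$. Its absolute sum is therefore at most $\sigma\kappa_i^{p-1}$. Since $f$ is convex,

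$$\nabla^2T(h)\succeq-\sigma\operatorname{diag}(\kappa_i^{p-1}).$$

On the other hand, $\nabla^2\rho(h)\succeq\operatorname{diag}(\kappa_i^{q-2})$ and $\kappa_i^{p-1}\le r^{p-1}+r^{p+1-q}\kappa_i^{q-2}$. Hence $\nabla^2\Omega_r\succeq(\lambda-\sigma r^{p-1})I\succeq\frac12\lambda I$.

Finally, $\|\nabla f(y+h)-\nabla T(h)\|\le L_p\|h\|^p$ and $\|\nabla\rho(h)\|\le q2^{q/2}\Delta\|h\|^{q-1}$. These bounds give (15). □

In the next theorem, $\Lambda$ bounds $n$, $L_p$, $1/L_p$, $1/\|\nabla f(y)\|$ and the absolute values of the coefficients of $T$.

**THEOREM 6.2** *Under the assumptions of this section, let $\nabla f(y)\ne0$, and let $T$ have $m$ monomials. From $T$ one can compute $h$ and $\lambda>0$ with*

$$\|\nabla f(y+h)+\lambda h\|\le\tfrac12\lambda\|h\|,\qquad \lambda\le CL_p\Delta^{(p+2)/2}\|h\|^{p-1}\tag{16}$$

*in $\widetilde O(\tau(m+n\tau))$ operations, with probability at least $1-1/\Lambda$.*

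*Proof* Let $h_\lambda$ minimize $f(y+h)+\frac\lambda2\|h\|^2$. By monotonicity of $\nabla f$, the number $\lambda\|h_\lambda\|$ is nondecreasing in $\lambda$ and is at most $\|\nabla f(y)\|$. We can therefore start with $r=\Lambda^C$ so large that

$$\|h_\lambda\|\le r/4 .\tag{17}$$

Put $\gamma=2^{-p-4}$. Compute $h$ with $\|\nabla\Omega_r(h)\|\le\gamma\lambda r/4$. Accept it if $\|h\|\ge\gamma r$, and otherwise halve $r$ and repeat.

Under (17), inequality (15) gives $\|\nabla\Omega_r(h_\lambda)\|\le\lambda\|h_\lambda\|/4$. By strong convexity,

$$\|h-h_\lambda\|\le\tfrac12\|h_\lambda\|+\tfrac12\gamma r .\tag{18}$$

Thus $\|h\|\le r$, and the same bound holds for the exact minimizer of $\Omega_r$.

If $h$ is accepted, then (15) and $r\le\|h\|/\gamma$ give (16). If $h$ is rejected, then (18) gives $\|h_\lambda\|\le3\gamma r$. Halving $r$ multiplies $\|h_\lambda\|$ by at most $2^{p-1}$, so (17) is preserved.

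For $r\le1$, the Hessian of $\Omega_r$ has norm at most $\Lambda^C$ on the ball of radius $r$. Hence $\|\nabla f(y)\|=\|\nabla\Omega_r(0)\|\le\Lambda^Cr$ for every such trial. All trials therefore have $\Lambda^{-C}\le r\le\Lambda^C$, and there are $O(\log\Lambda)$ of them.

In each trial we apply Theorem 5.2 to $\Omega_r$ with $R=r$. By strong convexity and the polynomial bound on the Hessian, an accuracy of $\Lambda^{-C}$ in the value gives the required accuracy in the gradient. The polynomial $\Omega_r$ has $O(m+n\tau D)$ monomials, since $|\mathcal P|\le2n\tau D$. Replacing $\Lambda$ by a fixed power of itself in Theorem 5.2 makes the total failure probability at most $1/\Lambda$. □

Conditions (16) are those needed for acceleration. Carmon, Hausler, Jambulapati, Jin and Sidford [17, Theorem 1] prove the following. Suppose that $f$ is convex and differentiable with a minimizer $x_*$. Suppose also that for each $y$ an oracle returns $h$ and $\lambda$ satisfying the first inequality in (16) and $\lambda\le B\|h\|^{p-1}$. Then their method reaches accuracy $\varepsilon$ from $x_0$ in

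$$O\Big(\big(B\|x_0-x_*\|^{p+1}/\varepsilon\big)^{2/(3p+1)}\Big)$$

iterations. Each iteration uses one oracle call, a bounded number of function and gradient evaluations, and $O(n)$ further operations.

Theorem 6.2 supplies this oracle with $B=CL_p\Delta^{(p+2)/2}$. If $\Delta$ is bounded, then $m=O(n)$ and $B=O(L_p)$. For such a pattern with half bandwidth $\beta$, a step of any fixed order costs $\widetilde O(n\beta^2)$ operations. As in [1], the evaluation of the derivatives is not counted.

## 7 Conclusions

A convex polynomial of fixed degree can be minimized to high accuracy in a number of operations that is nearly linear in $n$, provided that a dissection of bounded width and a bound on a minimizer are given. Only convexity of the whole polynomial is used. For banded problems with a bounded number of nonzero Hessian entries per row, a step of an accelerated method of any fixed order costs polylogarithmically many band factorizations.

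The bounds are for exact arithmetic, and we have not analysed rounding errors or tested the method numerically. The power of the logarithm has not been optimized. When all induced elements are present, the cost exceeds the size of the input by a factor $\beta$, apart from logarithms. Whether this factor can be removed is left open.
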